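# THE COMMUNICATION COST OF DISTRIBUTED MATRIX REGRESSION WITH INFINITE-VARIANCE NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract:** With Gaussian noise, matching the accuracy of pooled data requires a number of bits proportional to the number of machines times the number of parameters. We show that this law fails for the minimax rate under infinite-variance noise. Consider a $p\times q$ coefficient matrix of rank at most $r$, with $p\ge q$ and $s=rp$, and $m$ machines holding $n$ observations each. The design is sub-Gaussian and well conditioned, the signal-to-noise ratio is bounded, and the noise has a bounded conditional $(1+\delta)$-th moment for a known $\delta\in(0,1]$. We determine the minimax expected communication of interactive protocols for every sufficiently small target error down to the centralized rate. The bounds match up to constants and a factor $\kappa=1+(q/p)\log(q/r)$, which equals one for vector regression. Apart from an additive term $s\log(mn/s)$, the centralized rate costs $m+sK$ bits, where
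$$K=\min\big\{m,\ m^{2\delta/(1+\delta)}(s/h)^{(1-\delta)/(1+\delta)}\big\},\qquad h=\min\{n,\log(3+m/s)\}.$$
If machines may stay silent at no charge, replies pay for their addresses, and $\log m\le s$, the cost is $sK$. For $\delta<1$ and $m\gg s$, this is sublinear in $m$. Protocols with prescribed message lengths still need order $ms$ bits. The upper bounds come from a multilevel Huber method with no condition on the local sample size.

**Key words and phrases:** Communication complexity, heavy tails, Huber loss, low rank, minimax lower bound.

## 1. Introduction

Low-rank matrix regression replaces $pq$ unknown coefficients by roughly $r(p+q)$, and nuclear norm regularization turns this reduction into a faster rate (Negahban and Wainwright, 2011). For noise that is heavy-tailed, asymmetric and heteroscedastic, the conditional mean can be estimated by a Huber loss whose robustification parameter grows with the sample size. Under a $(1+\delta)$-th moment, the error from $N$ observations decays as $N^{-\delta/(1+\delta)}$ (Sun, Zhou and Fan, 2020). For recent minimax theory with pooled heavy-tailed data, see Li and Neykov (2026) and Tajdini et al. (2026).

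When data are spread over $m$ machines, the surrogate likelihood of Jordan, Lee and Yang (2019) collects one gradient from every machine in each round. Luo, Sun and Zhou (2022) adapted it to Huber regression. Wang et al. (2025) treated matrix covariates with possibly infinite noise variance, at a cost of $mpq$ real numbers per round, and asked for minimax lower bounds. For Gaussian noise, a cost proportional to $m$ times the number of parameters is known to be unavoidable (Zhang et al., 2013; Garg, Ma and Nguyen, 2014; Braverman et al., 2016). To our knowledge, the corresponding cost under infinite variance has not been determined.

In this paper, we determine that cost under the design and noise assumptions of Wang et al. (2025), together with a bounded signal-to-noise ratio. The bounds agree up to constants and the factor $\kappa$, which does not involve $m$, $n$ or the target error. For $\delta<1$, they have three consequences at the centralized rate.

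First, there is a transition at $m\asymp s$. Below it, the usual $ms$ bits are needed. Above it, a polynomially small fraction of the machines can do almost all the communicating. Once $m$ exceeds a power of $s$, a bounded number of bits per machine suffices on average, apart from the bits needed to write down the answer.

Second, the saving requires the data to decide who speaks. With prescribed message lengths, order $ms$ bits remain necessary.

Third, the cost contains a fractional power of $\log m$. It arises because a large network contains machines with unusually many outliers, and their messages are more informative per bit.

Our method splits the Huber score into levels and assigns each level its own sample size, as in multilevel Monte Carlo (Giles, 2008). Lau and Scarlett (2025) also allocate samples across tail regions, for scalar one-bit mean estimation. Reporting only informative observations appears in sensor censoring (Rago, Willett and Bar-Shalom, 1996) and distributed counting (Huang et al., 2011). Hadar and Shayevitz (2019) exploit an extreme member of a large sample to estimate correlations. Our lower bounds follow the Fisher information approach of Barnes, Han and Özgür (2020), applied to a family whose outlier frequency depends on the size of the network.

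Section 2 gives the model, the algorithm and its guarantee. Section 3 gives the lower bounds and the minimax cost, and Section 4 discusses their scope. Proofs are in the Supplementary Material below.

**Notations.** We write $\sigma_i(\mathbf A)$ for the ordered singular values, $\|\mathbf A\|_{op}$ and $\|\mathbf A\|_F$ for the operator and Frobenius norms, and $\mathbf A^+$ for the pseudoinverse. Let $\|\mathbf A\|_{(k)}^2=\sum_{i\le k}\sigma_i^2(\mathbf A)$, and let $H_k(\mathbf A)$ be a best approximation of rank at most $k$. The Huber score is $\psi_\tau(u)=\operatorname{sign}(u)\min(|u|,\tau)$. Positive constants $c,C$, with or without numerical subscripts, depend only on $\delta$ and the constants in (A2)–(A3).

## 2. Multilevel Adaptive Huber Matrix Regression

### 2.1. Model setting

Each of $m$ machines holds $n\ge1$ observations. All $N=mn$ observations are independent copies of
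$$Y=\langle\mathbf X,\mathbf\Theta_0\rangle+e,\qquad \mathbf X\in\mathbb R^{p\times q},\quad p\ge q\ge r\ge1 .$$
We impose the following assumptions.

(A1) $\operatorname{rank}(\mathbf\Theta_0)\le r$ and $\|\mathbf\Theta_0\|_F\le v_\delta$.

(A2) $\mathbb P(|\langle\mathbf X,\mathbf A\rangle|\ge t)\le2\exp(-t^2/c_0^2)$ for all $t>0$ and $\|\mathbf A\|_F=1$.

(A3) The operator $\mathbf\Sigma\mathbf A=\mathbb E(\langle\mathbf X,\mathbf A\rangle\mathbf X)$ has eigenvalues in $[c_{\min},c_{\max}]$.

(A4) $\mathbb E(e|\mathbf X)=0$ and $\mathbb E(|e|^{1+\delta}|\mathbf X)\le v_\delta^{1+\delta}$ almost surely, where $0<\delta\le1$.

We take $c_0\ge\sqrt2$ and $0<c_{\min}\le1\le c_{\max}$, so the standard Gaussian design is included. These constants and $r,\delta,v_\delta$ are known, whereas $\mathbf\Sigma$ is not. The norm bound in (A1) is our only addition to the model of Wang et al. (2025). Some such bound is needed for the worst-case number of bits to be finite.

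A *protocol* writes on a board that all machines can read, and may use shared randomness. At each step, the board and the randomness determine one of three actions.

- **Ask.** A specified machine writes one bit computed from its data.
- **Poll.** The machines in a specified list are given yes-or-no questions in turn, and those answering no stay silent. The address of the first to answer yes, or a symbol for none, is written in $\lceil\log_2(m+1)\rceil$ bits.
- **Stop.** An estimate $\widehat{\mathbf\Theta}$ is computed from the board and the randomness.

Without polls, this is the standard blackboard model. Polls describe event-triggered reporting.

A protocol is *$\epsilon$-accurate* if $\mathbb E\|\widehat{\mathbf\Theta}-\mathbf\Theta_0\|_F^2\le v_\delta^2\epsilon^2$ under every law satisfying (A1)–(A4). Its *cost* is the supremum over these laws of the expected number of bits written. Let $B_0(\epsilon)$ be the infimum cost of $\epsilon$-accurate protocols without polls, and $B_1(\epsilon)$ the infimum when polls are allowed.

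By rescaling, we set $v_\delta=1$ from now on. Define
$$s=rp,\qquad\beta=\frac{1-\delta}{1+\delta},\qquad\kappa=1+\frac qp\log\frac qr,$$
$$M_\epsilon=\frac{s}{n\,\epsilon^{(1+\delta)/\delta}},\qquad K_\epsilon(h)=\min\Big\{M_\epsilon,\ M_\epsilon^{1-\beta}\Big(\frac sh\Big)^\beta\Big\}.$$
It will turn out that about $M_\epsilon$ machines must hold data, while only about $K_\epsilon(h)$ need to transmit.

### 2.2. Algorithm

Fix a parameter $1\le h\le\min(n,s)$. Algorithm 1 estimates the negative Huber gradient at a current value $\mathbf\Theta$ to accuracy $\eta\le1$. Put $\tau=\eta^{-1/\delta}$, and let
$$\tau_0=\min\{\tau,(n/h)^{1/(1+\delta)}\}\ \text{ if }\delta<1,\qquad \tau_0=\tau\ \text{ if }\delta=1 .$$
With $\tau_l=2^l\tau_0$ and $L=\lceil\log_2(\tau/\tau_0)\rceil$, we use the decomposition
$$\psi_{\tau_L}=\psi_{\tau_0}+\sum_{l=0}^{L-1}\chi_l,\qquad\chi_l=\psi_{\tau_{l+1}}-\psi_{\tau_l}.$$
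For $0\le l<L$ and a small constant $c_1\le1/2$, set
$$\lambda_l=n\tau_l^{-1-\delta},\qquad w_l=2^{-\delta(1-\delta)\min(l,L-l)/4},\qquad g_l=\lceil c_1h2^{-\delta l}\rceil,$$
$$J_l=\Big\lceil\frac{s}{g_l\eta^2w_l^2\tau_l^{2\delta}}\Big\rceil,\qquad P_l=\Big\{\frac14\min\Big(1,\frac{\lambda_l}{g_l}\Big)\Big\}^{g_l}.$$
Level $l$ seeks $J_l$ machines that each hold $g_l$ flagged observations, and $w_l$ is its share of the error.

---

**Algorithm 1** Multilevel Huber gradient.

Let $u_i=Y_i-\langle\mathbf X_i,\mathbf\Theta\rangle$. Every group below consists of previously unused machines.

1. Each of $\lceil K_\eta(h)\rceil$ machines forms $\mathbf G_j=(n\lceil K_\eta(h)\rceil)^{-1}\sum_i\psi_{\tau_0}(u_i)\mathbf X_i$.
2. For each $l=0,\ldots,L-1$, call an observation *flagged* if $|u_i|>\tau_l$ or if its own independent coin, of success probability $\tau_l^{-1-\delta}$, succeeds.
   - (a) In a group of $\lceil J_l/\lambda_l\rceil$ machines, find all that have a flagged observation, by successive polls that resume where the last one ended. These machines write their numbers of flags in unary. Let $\widehat\pi_l$ be the fraction of flagged observations in the group.
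   - (b) In a group of $\lceil2J_l/P_l\rceil$ machines, each takes $g_l$ disjoint blocks of $\lfloor n/g_l\rfloor$ observations. A machine *qualifies* if every block contains a flag. By successive polls, find the first $J_l$ qualifying machines, or all of them if there are fewer. Each forms $\mathbf G_j=\widehat\pi_l(J_lg_l)^{-1}\sum_i\chi_l(u_i)\mathbf X_i$, summing over the first flagged observation of each block.

The result is $\mathbf G=\sum_j\mathbf G_j$, with each summand still held by its machine.

---

The outer iteration is hard thresholding with an enlarged rank, as in Jain, Tewari and Kar (2014). The integers $C_1,C_2$ and the constants $c_2,c_3,\varrho\in(0,1)$ are chosen in Section S2.

---

**Algorithm 2** Distributed multilevel Huber matrix regression.

Start from $\mathbf\Theta=\mathbf 0$. For $\eta=1,\varrho,\varrho^2,\ldots$, up to the first value at most $c_3\epsilon$, do the following.

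1. If $M_\eta\le c_2$, machine 1 privately computes $\widetilde{\mathbf G}$, the average of $\psi_\tau(u_i)\mathbf X_i$ over $\lceil nM_\eta\rceil$ of its unused observations.
2. Otherwise, run Algorithm 1 on other machines. Compute an approximation $\widetilde{\mathbf G}$ of $\mathbf G$ by the quantized subspace iteration of Lemma 3, with $k=C_2r$ and $a_0^2=\eta^2/\lceil K_\eta(h)\rceil$.
3. Replace $\mathbf\Theta$ by the projection of $H_{C_1r}(\mathbf\Theta+\widetilde{\mathbf G}/c_{\max})$ onto the unit Frobenius ball.

After its last private stage, machine 1 publishes $\mathbf\Theta$, rounded to the current accuracy. Return $H_r(\mathbf\Theta)$.

---

### 2.3. Theoretical properties

**Theorem 1.** *Assume* (A1)–(A4). *Let $0<\epsilon\le1/2$, $1\le h\le\min(n,s)$ and $K=K_\epsilon(h)$. Algorithm 2 uses machine 1 and at most $C\{M_\epsilon+K\exp(\beta h/2)\}$ others. If these are available, it is $\epsilon$-accurate and its output has rank at most $r$. In expectation, it makes at most $CK$ polls, at most $1+CK$ machines transmit, and the number of bits written outside polls is at most*
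$$C\{s\log(1/\epsilon)+\kappa sK\}.$$
*No machine is reached by more than one poll.*

The following heuristic explains $K$. Residuals of size $t$ occur with probability about $t^{-1-\delta}$ and contribute about $t^{-\delta}$ to the gradient. Estimating this contribution to accuracy $\epsilon$ takes $s\epsilon^{-2}t^{-2\delta}$ such residuals. The largest relevant residuals therefore dictate the sample size, but few of them need to be reported. A reporting machine averages roughly $\max(h,nt^{-1-\delta})$ residuals. The number of reports peaks when $nt^{-1-\delta}=h$, and it decreases geometrically on either side.

## 3. Minimax Communication Cost

### 3.1. Lower bounds

Define
$$h_1=\min\{n,\log(3+m/s)\},\qquad h_0=\min\{h_1,\log(3+M_\epsilon)\}.$$

**Theorem 2.** *There is $c>0$ such that every $\epsilon$-accurate protocol with $\epsilon\le c$ satisfies the following.*

(i) *The number of machines is at least $cM_\epsilon$.*

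(ii) *The cost is at least $c\{s\log(1/\epsilon)+sK_\epsilon(h_1)\}$.*

(iii) *Without polls, the cost is also at least $c\{M_\epsilon+sK_\epsilon(h_0)\}$.*

(iv) *If there are no polls and machine $j$ never writes more than a prescribed number $b_j$ of bits, then $\sum_jb_j\ge csM_\epsilon$.*

These bounds allow any number of rounds and any amount of computation. They hold even if the design is known to be standard Gaussian.

### 3.2. Matching rates

**Theorem 3.** *Suppose that $\epsilon\le c$ and $m\ge CM_\epsilon$, with $c$ sufficiently small and $C$ sufficiently large. Put $\Phi(h)=s\log(1/\epsilon)+sK_\epsilon(h)$. Over the class* (A1)–(A4),
$$c\{M_\epsilon+\Phi(h_0)\}\le B_0(\epsilon)\le C\{M_\epsilon+\kappa\Phi(h_0)\}.$$
*If also $\log m\le s$, then*
$$c\,\Phi(h_1)\le B_1(\epsilon)\le C\kappa\,\Phi(h_1).$$

By Theorem 2(i), the condition $m\ge CM_\epsilon$ is necessary up to its constant. The factor $\kappa$ is bounded for vector regression ($q=1$), for $r\asymp q$, and for $p\ge q\log(q/r)$. In these cases, Theorem 3 is sharp up to constants.

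Theorems 2(i) and 3 also show that the unconstrained minimax rate is $(s/N)^{\delta/(1+\delta)}$ when $N\ge Cs$. We now specialize to that rate.

**Corollary 1.** *Let $\epsilon=C_3(s/N)^{\delta/(1+\delta)}$ for a sufficiently large $C_3$, and suppose that $N\ge Cs$. Put*
$$K=\min\{m,\ m^{1-\beta}(s/h_1)^\beta\}.$$
*Up to constants and the factor $\kappa$, $B_0(\epsilon)$ equals $s\log(N/s)+m+sK$. If $\log m\le s$, then in the same sense $B_1(\epsilon)$ equals $s\log(N/s)+sK$. Prescribed message lengths require at least $cms$ bits. Finally, if $\delta<1$ and $m\ge s(\kappa s)^{1/\beta}$, then*
$$B_0(\epsilon)\asymp s\log(N/s)+m .$$

For $\delta=1$ we have $K=m$, which is the usual law. For $\delta=1/3$ and $m\ge s$, we have $K=\sqrt{ms/h_1}$.

### 3.3. Comparison with existing works

Table 1 compares the results with Wang et al. (2025). Our error is smaller by a factor $r^{\beta/2}$ and our method permits $n=1$. Their method uses fewer rounds and does not need a bound on $\|\mathbf\Theta_0\|_F$.

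**Table 1.** Orders of error and communication, omitting the additive term $s\log(N/s)$.

| | Error | Communication | Condition |
|---|---|---|---|
| Wang et al. (2025) | $\sqrt r\,(p\log N/N)^{\delta/(1+\delta)}$ | $mpq$ reals per round | $n\gtrsim(s\log n)^2$ |
| Prescribed lengths | $(s/N)^{\delta/(1+\delta)}$ | at least $ms$ bits | $N\gtrsim s$ |
| Algorithm 2, no polls | $(s/N)^{\delta/(1+\delta)}$ | $m+\kappa sK$ bits | $N\gtrsim s$ |
| Algorithm 2, polls | $(s/N)^{\delta/(1+\delta)}$ | $\kappa sK$ bits | $N\gtrsim s$, $\log m\le s$ |

There is no conflict with the Gaussian lower bounds. At a fixed error, heavier tails can only increase the cost. They increase the required amount of data much faster than the required number of bits.

## 4. Discussions

Under infinite variance, the residuals that determine the sample size need not be those that determine the communication cost. Treating them separately gives the optimal dependence on $m$, $n$ and $\epsilon$.

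The results have several limits. The lower bounds proved here do not contain the factor $\kappa$, which comes from subspace iteration. Each broadcast is counted once, and neither the number of rounds nor the duration of a poll is charged. The method uses known values of $r$, $\delta$ and $v_\delta$. Its guarantees concern mean squared error and expected cost, and do not include exponential confidence bounds.

## Supplementary Material

### S1. Auxiliary lemmas

Call a random matrix $\mathbf\Xi$ *$\sigma$-sub-Gaussian* if $\mathbb E\exp\langle\mathbf A,\mathbf\Xi\rangle\le\exp(\sigma^2\|\mathbf A\|_F^2)$ for all $\mathbf A$. We use three standard facts.

(F1) If such a matrix has size $a\times b$, then $\|\mathbf\Xi\|_{op}$ has $L^6$ norm at most $C\sigma\sqrt{a+b}$. This follows from a net argument.

(F2) If $\mathbf\Gamma$ is an $a\times b$ standard Gaussian matrix with $b\ge11a$, then $\|\mathbf\Gamma^+\|_{op}$ has $L^6$ norm at most $C/\sqrt b$ (Halko, Martinsson and Tropp, 2011, Prop. 10.4).

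(F3) For an event $A$ and $t>0$, Jensen's inequality gives $t\,\mathbb E(W|A)\le\log\mathbb E\exp(tW)-\log\mathbb P(A)$.

**Lemma 1.** *Let $(\xi_i,\mathbf X_i)$, $i\le n'$, be i.i.d. with $\mathbf X_i$ satisfying* (A2). *Suppose $\mathbb E(\xi^2|\mathbf X)\le\sigma^2\omega(\mathbf X)$, where $\mathbb E\omega^2\le C$. Then*
$$\mathbb E\Big\|\sum_i\{\xi_i\mathbf X_i-\mathbb E(\xi\mathbf X)\}\Big\|_{op}^2\le C\sigma^2n'p .$$

*Proof.* Take $\sigma=1$. By symmetrization, we may drop the centering and multiply the $\xi_i$ by independent signs. Let $b=\sqrt{n'/p}$ and $I_i=1\{|\xi_i|>b\}$. For unit vectors $\mathbf a,\mathbf c$, write $x_i=\mathbf a^\top\mathbf X_i\mathbf c$.

For integers $k\ge2$, we have $\mathbb E|(1-I_i)\xi_ix_i|^k\le b^{k-2}\mathbb E(\omega|x_i|^k)\le b^{k-2}C^kk!$. Apply Bernstein's inequality on $1/4$-nets of the two spheres. The terms with $I_i=0$ then contribute at most $C(n'p+b^2p^2)\le Cn'p$.

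For the other terms, let $D^2=\sup_{\mathbf a,\mathbf c}\sum_iI_ix_i^2$. Since $\mathbb E(I_i|\mathbf X_i)\le\omega p/n'$,
$$\mathbb E\exp\Big(c\sum_iI_ix_i^2\Big)\le(1+Cp/n')^{n'}\le\exp(Cp).$$
The same nets give $\mathbb ED^2\le Cp$. By Cauchy–Schwarz, $\|\sum_iI_i\xi_i\mathbf X_i\|_{op}^2\le D^2\sum_i\xi_i^2$. Also $D^2\le\|\mathbf X_i\|_{op}^2+D_{-i}^2$, where $D_{-i}\le D$ omits observation $i$. Hence
$$\mathbb E(\xi_i^2D^2)\le\mathbb E(\omega\|\mathbf X\|_{op}^2)+\mathbb E\omega\,\mathbb ED^2\le Cp .\qquad\square$$

**Lemma 2.** *Fix $\mathbf\Theta$ with $\|\mathbf\Theta\|_F\le1$. Put $\mathbf\Delta=\mathbf\Theta_0-\mathbf\Theta$ and $K=K_\eta(h)$. Algorithm 1 gives $\mathbf G=\mathbf\Sigma\mathbf\Delta+\mathbf F+\mathbf E$, where*
$$\mathbb E\|\mathbf F\|_F^2+r\mathbb E\|\mathbf E\|_{op}^2\le C\eta^2,\qquad \mathbb E\sum_j\|\mathbf G_j\|_{(k)}^2\le C\Big(\|\mathbf\Delta\|_F^2+\frac kr\eta^2\Big)\quad(k\ge r).$$
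*There are at most $C\lceil K\rceil$ summands, and at most $C\{1+M_\eta+K\exp(\beta h/2)\}$ machines are used. In expectation, there are at most $CK$ polls and $CsK$ further bits.*

*Proof.* Let $u=Y-\langle\mathbf X,\mathbf\Theta\rangle$ and $\omega=1+\langle\mathbf X,\mathbf\Delta\rangle^2$. Then $\mathbb E\omega^2\le C$ and $\mathbb E(|u|^{1+\delta}|\mathbf X)\le4\omega$. Since $\mathbb E(u\mathbf X)=\mathbf\Sigma\mathbf\Delta$ and $|u-\psi_t(u)|\le|u|^{1+\delta}t^{-\delta}$,
$$\|\mathbb E\{\psi_t(u)\mathbf X\}-\mathbf\Sigma\mathbf\Delta\|_F\le Ct^{-\delta},\qquad\mathbb E\{\psi_t^2(u)|\mathbf X\}\le4t^{1-\delta}\omega. \tag{S1}$$
The definitions give $K=s\eta^{-2}\tau_0^{1-\delta}/n$. If $L\ge1$, then $n=h\tau_0^{1+\delta}$, so
$$K=\frac sh\Big(\frac\tau{\tau_0}\Big)^{2\delta},\qquad M_\eta=K\Big(\frac\tau{\tau_0}\Big)^{1-\delta},\qquad\lambda_l=h2^{-(1+\delta)l}. \tag{S2}$$

*Step 1: the base level.* Consider the summands from step 1 of the algorithm. By Lemma 1, both $\mathbb E\|\sum_j(\mathbf G_j-\mathbb E\mathbf G_j)\|_{op}^2$ and $\sum_j\mathbb E\|\mathbf G_j-\mathbb E\mathbf G_j\|_{op}^2$ are at most $Cp\tau_0^{1-\delta}/(nK)=C\eta^2/r$. By (S1),
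$$\sum_j\|\mathbb E\mathbf G_j\|_F^2\le C(\|\mathbf\Delta\|_F^2+\tau_0^{-2\delta})/\lceil K\rceil\le C(\|\mathbf\Delta\|_F^2+\eta^2).$$
The last inequality is immediate if $L=0$. Otherwise it follows from (S2) and $h\le s$.

*Step 2: level $l$.* Given $\mathbf X$, the probability of a flag lies between $\tau_l^{-1-\delta}$ and $5\omega\tau_l^{-1-\delta}$. Its unconditional probability therefore satisfies $\tau_l^{-1-\delta}\le\pi_l\le C\tau_l^{-1-\delta}$. Given a flag, $\mathbf X$ has density at most $5\omega$ with respect to its original law, so it satisfies (A2) with a different constant.

Let $\bar{\mathbf W}$ be the mean of $\chi_l(u)\mathbf X$ given a flag. Since $|\chi_l|\le\tau_l$ and $\chi_l(u)$ vanishes on unflagged observations,
$$\|\bar{\mathbf W}\|_F\le C\tau_l,\qquad\pi_l\bar{\mathbf W}=\mathbb E\{\chi_l(u)\mathbf X\}.$$

Note that $g_l\le h\le\min(n,s)$. A block contains a flag with probability at least $1-\exp\{-\lambda_l/(2g_l)\}$, so a machine qualifies with probability at least $P_l$. Let $\widehat J\le J_l$ be the number selected. Chebyshev's inequality gives $\mathbb P(\widehat J<J_l)\le2/J_l$. Also, $\widehat\pi_l$ is independent of this group and $\mathbb E(\widehat\pi_l/\pi_l-1)^2\le1/J_l$.

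Given all the flags, the selected observations are i.i.d. from the flagged law. The error at level $l$ is
$$\Big(\frac{\widehat\pi_l\widehat J}{J_l}-\pi_l\Big)\bar{\mathbf W}+\frac{\widehat\pi_l}{J_lg_l}\sum_i\{\chi_l(u_i)\mathbf X_i-\bar{\mathbf W}\}.$$
The first term has mean squared Frobenius norm at most
$$C\tau_l^{-2\delta}/J_l\le Cg_l\eta^2w_l^2/s\le C\eta^2w_l^2 .$$
By Lemma 1, the second has mean squared operator norm at most $Cp\tau_l^{-2\delta}/(J_lg_l)\le C\eta^2w_l^2/r$. Applying Lemma 1 to each selected machine likewise bounds this level's contribution to $\mathbb E\sum_j\|\mathbf G_j\|_{(k)}^2$ by
$$C\tau_l^{-2\delta}\Big(\frac1{J_l}+\frac{kp}{J_lg_l}\Big)\le C\frac kr\eta^2w_l^2 .$$
Now $\sum_lw_l\le C$, and the bias in (S1) at $t=\tau_L$ is at most $C\eta$. Summing over levels, with Minkowski's inequality for $\mathbf F$ and $\mathbf E$, proves both displayed claims.

*Step 3: resources.* By (S2), $J_l=\lceil Kh2^{-2\delta l}w_l^{-2}/g_l\rceil$, and $K\ge2^{2\delta l}$ for $l<L$. Since $w_l^{-2}\le\min\{2^{\delta l/2},2^{(1-\delta)(L-l)/2}\}$,
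$$J_l\le CK2^{-\delta l/2},\qquad \frac{J_l}{\lambda_l}\le2K2^{(1-\delta)l}w_l^{-2}\le CM_\eta2^{-(1-\delta)(L-l)/2}. \tag{S3}$$
If $g_l=1$, then $1/P_l\le4(1+1/\lambda_l)$. Otherwise $g_l\le2c_1h2^{-\delta l}$ and $\lambda_l/g_l\ge4^{-l}$, so
$$1/P_l\le4^{(l+1)g_l}\le\exp(\beta h/2)$$
for sufficiently small $c_1$. Summing with (S3) bounds the numbers of summands and machines.

Step 2(a) makes at most $1+\lceil J_l/\lambda_l\rceil\min(1,C\lambda_l)\le CJ_l$ polls in expectation. Its counts take at most $C(J_l+\lambda_l)\le CsJ_l$ bits in expectation. Step 2(b) makes at most $J_l$ polls. Another summation completes the proof. $\square$

The next lemma is a mean-square version of noisy subspace iteration (Hardt and Price, 2014). It uses the Gaussian sign identity employed by Plan and Vershynin (2013).

**Lemma 3.** *Let $J$ machines hold fixed matrices $\mathbf G_j\in\mathbb R^{p\times q}$ with sum $\mathbf G$. For a known integer $k\ge1$ and known $a_0>0$, put $\nu^2=\sum_j(a_0^2+\|\mathbf G_j\|_{(k)}^2)$. There is a protocol without polls whose output satisfies*
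$$\mathbb E\|\widetilde{\mathbf G}-\mathbf G\|_{op}^2\le C\{\sigma_{k+1}^2(\mathbf G)+\nu^2/k\}.$$
*Its expected length is at most $CJ\{kp+kq\log_+(q/k)\}+C\nu^2/a_0^2$.*

*Proof. Step 1: quantized products.* Suppose a machine holds a vector $\mathbf x$ with a known bound $\|\mathbf x\|_2\le a$. It appends a coordinate to obtain $\bar{\mathbf x}$ of norm $a$. It then writes the signs of $\mathbf g_i^\top\bar{\mathbf x}$ for $b$ shared standard Gaussian vectors. The estimate
$$a\sqrt{\pi/2}\;b^{-1}\sum_{i\le b}\operatorname{sign}(\mathbf g_i^\top\bar{\mathbf x})\,\mathbf g_i$$
is unbiased, and its error is $Ca/\sqrt b$-sub-Gaussian.

Machine $j$ announces in unary the least positive multiple $a_j$ of $a_0$ with $a_j\ge\sqrt{12}\|\mathbf G_j\|_{(k)}$. We have $\sum_ja_j^2\le C\nu^2$, and the announcements cost at most $C\nu^2/a_0^2$ bits. If $\mathbf V$ has at most $12k$ orthonormal columns, then $\|\mathbf G_j\mathbf V\|_F\le a_j$. Thus $b$ bits per machine give $\mathbf G\mathbf V+\mathbf\Xi$, where $\mathbf\Xi$ is conditionally $C(\sum_ja_j^2/b)^{1/2}$-sub-Gaussian.

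It suffices to find such a $\mathbf V$ with
$$\mathbb E\|\mathbf G(\mathbf I-\mathbf V\mathbf V^\top)\|_{op}^2\le C\{\sigma_{k+1}^2(\mathbf G)+\nu^2/k\}. \tag{S4}$$
Indeed, we can then take $b=kp$, return $(\mathbf G\mathbf V+\mathbf\Xi)\mathbf V^\top$, and apply (F1). If $q\le12k$, take $\mathbf V=\mathbf I_q$. Assume now that $q>12k$.

*Step 2: iteration.* Let $\mathbf S$ be a shared $12q\times p$ matrix with independent $N(0,1/q)$ entries, and condition on it. Apply Step 1 to the matrices $\mathbf S\mathbf G_j$, with announced bounds $a_j'$ and $b=kq$. Put $\varsigma^2=\sum_ja_j'^2/(kq)$.

Start with an orthonormal basis $\mathbf V$ for the columns of a $q\times12k$ Gaussian matrix. Alternating between $\mathbf H=\mathbf S\mathbf G$ and $\mathbf H=(\mathbf S\mathbf G)^\top$, compute
$$\mathbf Z=\mathbf H\mathbf V+\mathbf\Xi+\varsigma\mathbf\Gamma,$$
where $\mathbf\Gamma$ is a fresh shared standard Gaussian matrix. Replace $\mathbf V$ by an orthonormal basis $\mathbf V_*$ for the columns of $\mathbf Z$.

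We may assume $\mathbf H\ne\mathbf 0$. Let $\mathbf U\mathbf\Lambda\mathbf W^\top$ be the compact singular value decomposition of $H_k(\mathbf H)$. Put
$$\mathbf A=\mathbf W^\top\mathbf V\mathbf V^\top\mathbf W,\quad\mathbf A_*=\mathbf U^\top\mathbf V_*\mathbf V_*^\top\mathbf U,\quad\mathbf Z_1=\mathbf U^\top\mathbf Z,\quad\mathbf Z_2=\mathbf Z-\mathbf U\mathbf Z_1 .$$
Thus $\mathbf A_*$ is the matrix $\mathbf A$ of the next step, and all inverses below exist almost surely. Since $\mathbf A_*=\mathbf Z_1(\mathbf Z^\top\mathbf Z)^{-1}\mathbf Z_1^\top$ and $\mathbf Z^\top\mathbf Z\preceq\mathbf Z_1^\top\mathbf Z_1+\|\mathbf Z_2\|_{op}^2\mathbf I$,
$$\mathbf A_*^{-1}-\mathbf I\preceq\|\mathbf Z_2\|_{op}^2(\mathbf Z_1\mathbf Z_1^\top)^{-1}.$$
For $\mathbf D=\mathbf\Lambda\mathbf W^\top\mathbf V$, we have $\mathbf\Lambda\mathbf A\mathbf\Lambda=\mathbf D\mathbf D^\top\preceq\|\mathbf Z_1^+\mathbf D\|_{op}^2\mathbf Z_1\mathbf Z_1^\top$. Consequently,
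$$\mathbf\Lambda(\mathbf A_*^{-1}-\mathbf I)\mathbf\Lambda\preceq\xi\mathbf A^{-1},\qquad\xi=\|\mathbf Z_2\|_{op}^2\big(1+\|\mathbf Z_1^+\|_{op}\|\mathbf Z_1-\mathbf D\|_{op}\big)^2. \tag{S5}$$

By (F1), the conditional $L^6$ norms of $\|\mathbf Z_2\|_{op}$ and $\|\mathbf Z_1-\mathbf D\|_{op}$ are at most $\sigma_{k+1}(\mathbf H)+C\varsigma\sqrt q$ and $C\varsigma\sqrt k$. Given $\mathbf\Xi$, the non-Gaussian part of $\mathbf Z_1$ has rank at most $k$. After a rotation on the right, $11k$ columns of $\mathbf Z_1$ are therefore centered Gaussian. By (F2), $\|\mathbf Z_1^+\|_{op}$ has conditional $L^6$ norm at most $C/(\varsigma\sqrt k)$. Hölder's inequality gives
$$\mathbb E(\xi\mid\text{past})\le\vartheta^2:=C\{\sigma_{k+1}^2(\mathbf H)+\varsigma^2q\},\qquad C\ge1 .$$

Let $x_t$ be the operator norm, at step $t$, of the principal block of $\mathbf A^{-1}$ indexed by singular values at least $2\vartheta$. Take it to be zero if the block is empty. By (F1) and (F2), $\mathbb Ex_0\le Cq/k$. By (S5), $\mathbb Ex_{t+1}\le1+\mathbb Ex_t/4$. Hence $\mathbb Ex_t\le2$ after $C\log(q/k)$ steps.

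Take one more step, with the parity chosen so that $\mathbf H=(\mathbf S\mathbf G)^\top$. Since $\mathbf I-\mathbf A_*\preceq\mathbf A_*^{-1}-\mathbf I$, (S5) bounds the squared residual of these leading singular components by $\xi x_t$. The other components have norm at most $2\vartheta$. The final $\mathbf V$ thus satisfies
$$\mathbb E\{\|\mathbf S\mathbf G(\mathbf I-\mathbf V\mathbf V^\top)\|_{op}^2\mid\mathbf S\}\le C\vartheta^2 .$$

*Step 3: removing $\mathbf S$.* Let $\mathbf Q$ and $\mathbf Q_j$ be $p\times q$ matrices with orthonormal columns whose ranges contain those of $\mathbf G$ and $\mathbf G_j$. The norm in (S4) is at most $\|(\mathbf S\mathbf Q)^+\|_{op}\|\mathbf S\mathbf G(\mathbf I-\mathbf V\mathbf V^\top)\|_{op}$. Moreover,
$$\sigma_{k+1}(\mathbf S\mathbf G)\le\|\mathbf S\mathbf Q\|_{op}\sigma_{k+1}(\mathbf G),\qquad\|\mathbf S\mathbf G_j\|_{(k)}\le\|\mathbf S\mathbf Q_j\|_{op}\|\mathbf G_j\|_{(k)}.$$
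These random factors have bounded fourth moments by (F1) and (F2). Applying Cauchy–Schwarz term by term proves (S4). The last inequality also bounds the expected cost of announcing the $a_j'$. $\square$

**Lemma 4.** *If $\mathbf W=\mathbf\Theta_0+\mathbf F+\mathbf E$, $\operatorname{rank}(\mathbf\Theta_0)\le r$ and $r'>r$, then*
$$\|H_{r'}(\mathbf W)-\mathbf\Theta_0\|_F\le\Big(1+\sqrt{\frac r{r'-r}}\Big)\|\mathbf F\|_F+3\sqrt{r'}\,\|\mathbf E\|_{op}.$$

*Proof.* For $\mathbf D=H_{r'}(\mathbf W)-\mathbf\Theta_0$,
$$\|\mathbf D\|_F^2=\langle\mathbf D,H_{r'}(\mathbf W)-\mathbf W\rangle+\langle\mathbf D,\mathbf F+\mathbf E\rangle .$$
In the first term, we may project $\mathbf D$ off the row and column spaces of $H_{r'}(\mathbf W)$, which leaves rank at most $r$. Hence
$$\|\mathbf D\|_F\le\sqrt r\,\sigma_{r'+1}(\mathbf W)+\|\mathbf F\|_F+\sqrt{r+r'}\,\|\mathbf E\|_{op}.$$
Weyl's inequality gives $\sigma_{r'+1}(\mathbf W)\le\|\mathbf F\|_F/\sqrt{r'-r}+\|\mathbf E\|_{op}$. $\square$

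### S2. Proof of Theorem 1

Each stage uses fresh observations, so Lemma 2 applies conditionally on the current $\mathbf\Theta$. In a distributed stage,
$$\sigma_{k+1}(\mathbf G)\le(c_{\max}\|\mathbf\Delta\|_F+\|\mathbf F\|_F)/\sqrt k+\|\mathbf E\|_{op},\qquad\mathbb E\nu^2\le C(\|\mathbf\Delta\|_F^2+C_2\eta^2).$$
Lemma 3 therefore gives $\widetilde{\mathbf G}=\mathbf\Sigma\mathbf\Delta+\mathbf F+\mathbf E'$, with
$$\mathbb E\|\mathbf F\|_F^2\le C\eta^2,\qquad r\mathbb E\|\mathbf E'\|_{op}^2\le C(\|\mathbf\Delta\|_F^2/C_2+\eta^2).$$
Here $C$ does not depend on $C_2$. The same bounds hold in a private stage, by (S1) and Lemma 1.

Let $\varrho_0=1-c_{\min}/c_{\max}$. We have $\|(\mathbf I-\mathbf\Sigma/c_{\max})\mathbf\Delta\|_F\le\varrho_0\|\mathbf\Delta\|_F$ and
$$\mathbf\Theta+\widetilde{\mathbf G}/c_{\max}=\mathbf\Theta_0-(\mathbf I-\mathbf\Sigma/c_{\max})\mathbf\Delta+(\mathbf F+\mathbf E')/c_{\max}.$$
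Apply Lemma 4, choosing first $C_1$ and then $C_2$ sufficiently large. Projection onto the unit ball cannot increase the error. The root mean squared error $d_t$ before stage $t$ thus satisfies
$$d_{t+1}\le\tfrac12(1+\varrho_0)d_t+C\varrho^t,\qquad d_0\le1 .$$
With $\varrho=(3+\varrho_0)/4$, this gives $d_t\le C\varrho^t$.

For the single rounding step, write $\mathbf\Theta=\mathbf U\mathbf V^\top$, where $\|\mathbf U\|_F\le1$ and $\mathbf V$ has $r''=\min(C_1r,q)$ orthonormal columns. Round the entries independently and without bias, to grids of width $\eta/\sqrt{pr''}$ for $\mathbf U$ and $\eta/\sqrt q$ for $\mathbf V$. The product has mean squared error at most $3\eta^2$, and we project it onto the unit ball. The bound on $d_t$ is preserved. The rounded integers have average square at most $C/\eta^2$, so they can be encoded in $Cs\log(2/\eta)$ bits.

The final truncation to rank $r$ at most doubles the error. A sufficiently small $c_3$ therefore gives $\epsilon$-accuracy.

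Both $M_\eta$ and $K_\eta(h)$ increase geometrically over the stages, ending at no more than $CM_\epsilon$ and $CK$. Since $nM_\eta\ge1$, the private stages use at most $n$ observations if $c_2$ is small. In every distributed stage, $K_\eta(h)\ge\min(M_\eta,s/h)\ge c_2$, so the ceilings affect only constants.

By Lemmas 2 and 3 and the bound on $d_t$, a distributed stage writes at most $C\kappa sK_\eta(h)$ bits outside polls, in expectation. Summing this and the resource bounds of Lemma 2 over the stages gives the stated totals. Apart from machine 1, a machine transmits only if it holds a summand or answers a poll. The groups are disjoint and each is traversed once, so no machine is reached twice. $\square$

### S3. Proof of Theorem 2

**A family of regression models.** Let $\mathbf X$ have independent standard normal entries, and let $\mathbf x\in\mathbb R^s$ collect its first $r$ columns. For $\|\boldsymbol\theta\|_2\le1$, put $z=\mathbf x^\top\boldsymbol\theta$. Fix $0<\lambda\le n$ and define
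$$\rho=\lambda/n,\qquad l_0=\lfloor\log_2(1/\rho)\rfloor,\qquad\rho_l=2^{|l|}\rho/4,\qquad f(t)=1+\min\{1,\max(t,0)\}.$$
Given $\mathbf X$, draw independently
$$U_l\sim\text{Bernoulli}\{\rho_lf(z-l)\}\quad(-l_0\le l<l_0),$$
and a Laplace variable $R$ with unit scale and center $z-\psi_{l_0}(z)$. Set
$$Y=a\Big[R+\sum_l\{U_l/\rho_l-f(-l)\}\Big],\qquad a=c_4\rho^{\delta/(1+\delta)} .$$

**Lemma 5.** *For small $c_4$, this model satisfies* (A1)–(A4), *with $a\boldsymbol\theta$ in the first $r$ columns of $\mathbf\Theta_0$ and zeros elsewhere. The score $\zeta$ of $(R,(U_l))$ with respect to $z$ satisfies, for noninteger $z$,*
$$|\zeta|\le1,\qquad\mathbb E(\zeta|\mathbf X)=0,\qquad\mathbb E(\zeta^2|\mathbf X)\le2^{|z|+1}\rho. \tag{S6}$$

*Proof.* Since $\sum_l\{f(z-l)-f(-l)\}=\psi_{l_0}(z)$, we have $\mathbb E(Y|\mathbf X)=az$. By Minkowski's inequality, the conditional $L^{1+\delta}$ norm of the noise is at most
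$$a\Big(\sqrt2+4\sum_l\rho_l^{-\delta/(1+\delta)}\Big)\le Cc_4\le1 .$$
If $l<z<l+1$ with $-l_0\le l<l_0$, only the law of $U_l$ varies locally with $z$. Writing $f=f(z-l)$,
$$\zeta=U_l/f-(1-U_l)\rho_l/(1-\rho_lf).$$
Because $\rho_l\le1/4$ and $1\le f\le2$, this is bounded by one and has variance at most $2\rho_l$. If $|z|>l_0$, only the law of $R$ varies. Then $|\zeta|=1$, and $1\le2^{l_0+1}\rho$. $\square$

Regard $(\mathbf X,R,(U_l))$ as the observation, which can only help a protocol. The score of machine $j$ is $\mathbf S_j=\sum_{i\le n}\zeta_i\mathbf x_i$. Let $\Pi$ be the final board and $|\Pi|$ its length. Let $I(\boldsymbol\theta)$ be the trace of the Fisher information in $\Pi$ and the shared randomness. Let $\bar m$ be the expected number of machines that are *consulted*, meaning asked or reached by a poll.

**Lemma 6.** *For $0<\|\boldsymbol\theta\|_2\le1$, we have $I(\boldsymbol\theta)\le C\lambda s\bar m$. If $\lambda\ge1$, then*
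$$I(\boldsymbol\theta)\le C\lambda\,\mathbb E|\Pi|+Cs\bar m\exp(-\lambda)\,1\{\lambda<n\}. \tag{S7}$$
*Under the restrictions of Theorem* 2(iv), *$I(\boldsymbol\theta)\le C\lambda\sum_jb_j$ for every $0<\lambda\le n$.*

*Proof.* Fix the shared randomness, and average over it at the end. The event that $\Pi$ takes a given value has the form $\bigcap_jA_j$, where $A_j$ involves only machine $j$. This is preserved by a poll, whose outcome specifies individual answers. The machines are thus independent given $\Pi$.

The log-likelihood of an observation is 1-Lipschitz in $z$, so differentiation under the integral gives $\nabla\log\mathbb P(A_j)=\mathbb E(\mathbf S_j|A_j)$. By conditional independence, the cross terms in the information equal $\mathbb E(\mathbf S_j^\top\mathbf S_{j'})=0$. Hence
$$I(\boldsymbol\theta)=\sum_j\mathbb E\|\mathbb E(\mathbf S_j|\Pi)\|_2^2 .$$
Let $D_j$ be the event that machine $j$ is consulted. It is determined by $\Pi$, and $\mathbb E(\mathbf S_j|\Pi)=\mathbf 0$ outside it. It is also independent of machine $j$'s data, because nothing depends on those data before the first consultation.

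Put $\mathbf w=\boldsymbol\theta/\|\boldsymbol\theta\|_2$. Write $\mathbf S_j=T\mathbf w+\mathbf S^\perp$ with $\mathbf S^\perp\perp\mathbf w$, and let $V=\sum_i\zeta_i^2$. Given $(\zeta_i,\mathbf w^\top\mathbf x_i)_{i\le n}$,
$$\mathbf S^\perp\sim N\{\mathbf 0,V(\mathbf I-\mathbf w\mathbf w^\top)\}. \tag{S8}$$
By (S6), $\mathbb ET^2+\mathbb EV\le C\lambda$, so $\mathbb E\|\mathbf S_j\|_2^2\le C\lambda s$. Jensen's inequality bounds the $j$-th term of $I$ by $C\lambda s\,\mathbb P(D_j)$. This proves the first claim.

For the last claim, also condition on $(\zeta_i,\mathbf w^\top\mathbf x_i)_{i\le n}$ and on the other machines' data. The board then takes at most $2^{b_j}$ values. By (S8) and (F3), the squared norm of the conditional mean of $\mathbf S^\perp$, averaged over these values, is at most $2Vb_j$. For $b_j\ge1$, the $j$-th term of $I$ is therefore at most $\mathbb ET^2+2b_j\mathbb EV\le C\lambda b_j$. For $b_j=0$, it vanishes.

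It remains to prove (S7). Let $\iota_j=-\log\mathbb P(A_j)$, evaluated at the realized board. Then $\sum_j\mathbb E\iota_j$ is the entropy of $\Pi$. This is at most $\mathbb E|\Pi|$, since the final boards form a prefix-free set.

By (S6), for every unit vector $\mathbf b$ and $|t|\le1$,
$$\log\mathbb E\exp(t\mathbf b^\top\mathbf S_j)\le nt^2\,\mathbb E\{\zeta^2(\mathbf b^\top\mathbf x)^2\exp|\mathbf b^\top\mathbf x|\}\le C\lambda t^2. \tag{S9}$$
If $\iota_j\le\lambda$, apply (F3) with $t=\sqrt{\iota_j/\lambda}$ to obtain $\|\mathbb E(\mathbf S_j|A_j)\|_2^2\le C\lambda\iota_j$. When $\lambda=n$, the final bound in (S9) holds for every $t$, because $\zeta\mathbf b^\top\mathbf x$ is centered and sub-Gaussian. This proves (S7) in that case.

Now let $\lambda<n$ and $\iota_j>\lambda$. Put $\mathcal E=\{V\le C_5\lambda,\ |T|\le C_5\lambda\}$. By (S9) and $\mathbb E\exp V\le\exp(C\lambda)$, a large $C_5$ gives $\mathbb P(\mathcal E^c)\le3\exp(-4\lambda)$. By (S8) and (F3),
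$$\|\mathbb E(\mathbf S_j1_{\mathcal E}|A_j)\|_2^2\le C_5^2\lambda^2+2C_5\lambda\iota_j\le C\lambda\iota_j .$$
Since $\lambda\ge1$, we also have $\mathbb E\|\mathbf S_j\|_2^4\le C\lambda^2s^2$. By Jensen and Cauchy–Schwarz, the remaining part contributes at most
$$2\,\mathbb P(D_j)\,\mathbb E(\|\mathbf S_j\|_2^21_{\mathcal E^c})\le C\,\mathbb P(D_j)\,s\exp(-\lambda).$$
Summing over $j$ proves (S7). $\square$

**Completion of the proof.** Write $M=M_\epsilon$ and $I_*=\sup_{\boldsymbol\theta\ne\mathbf 0}I(\boldsymbol\theta)$, and let $B$ be the cost of the protocol. Give $\boldsymbol\theta$ the product cosine-squared prior on $[-s^{-1/2},s^{-1/2}]^s$. Its Fisher information has trace $\pi^2s^2$.

The van Trees inequality (Gill and Levit, 1995) bounds the Bayes squared error below by $s^2$ divided by the sum of the prior information trace and the average information trace of the observation. Since $\mathbf\Theta_0$ has entries $a\boldsymbol\theta$, accuracy $\epsilon$ requires
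$$I_*+\pi^2s^2\ge\frac{a^2s^2}{\epsilon^2}=c_4^2s^2\Big(\frac{\lambda M}s\Big)^{1-\beta}. \tag{S10}$$
Let $C_6$ be sufficiently large. As $s/M=n\epsilon^{(1+\delta)/\delta}$, we have $C_6s/M\le n$ for $\epsilon\le c$.

First take $\lambda=C_6s/M$. Then (S10) gives $I_*\ge s^2=\lambda sM/C_6$. By Lemma 6, $\sup_{\boldsymbol\theta}\bar m\ge cM$, which proves (i). Without polls, $\bar m\le B$, so $B\ge cM$. The last claim of Lemma 6 gives (iv).

Next take $\lambda=\max(h_1,C_6s/M)$. Either $\lambda=n$ or $m\exp(-\lambda)\le s$, so (S7) gives $I_*\le C\lambda B+Cs^2$. For large $C_6$, the right side of (S10) absorbs both terms of order $s^2$. Therefore
$$B\ge c\,\frac{s^2}\lambda\Big(\frac{\lambda M}s\Big)^{1-\beta}=c\,sM^{1-\beta}\Big(\frac s\lambda\Big)^\beta\ge c\,sK_\epsilon(h_1).$$

For (iii), we may assume $B<sM$, since $K_\epsilon(h_0)\le M$. Then $\bar m\le\min(m,sM)$. With $\lambda=\max(h_0,C_6s/M)$, we again have $\lambda=n$ or $\bar m\exp(-\lambda)\le s$. The same argument gives $B\ge csK_\epsilon(h_0)$.

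Finally, take $e=0$, draw the first $r$ columns of $\mathbf\Theta_0$ uniformly from $[-s^{-1/2},s^{-1/2}]^s$, and set the other columns to zero. Given the shared randomness, the mutual information between $\mathbf\Theta_0$ and $\Pi$ is at most $B$. The Gaussian maximum-entropy bound for the estimation error shows that it is at least
$$s\log(2/\sqrt s)-\frac s2\{1+\log(2\pi\epsilon^2/s)\}\ge s\log\{1/(3\epsilon)\}.$$
This supplies the remaining term in (ii). $\square$

### S4. Proofs of Theorem 3 and Corollary 1

The lower bounds follow from Theorem 2. Write $M=M_\epsilon$. For $1\le h\le\min(h_1,s)$ and $K=K_\epsilon(h)$,
$$K\exp(\beta h/2)\le K(3+m/s)^\beta\le3M+M^{1-\beta}m^\beta .$$
If $m\ge CM$, Theorem 1 therefore needs at most $m/2$ machines besides machine 1, and these are available.

For $B_1$, take $h=\min(h_1,s)$. If $\log m\le s$, then $h\ge h_1/2$ and each poll costs at most $Cs$ bits. Theorem 1 gives the upper bound.

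For $B_0$, take $h=\min(h_0,s)$, and replace each poll by one-bit questions to the machines it reaches. This adds at most $C\{M+K\exp(\beta h/2)\}$ bits. Since
$$M/K+s\ge\max\{(M/s)^\beta,s^\beta\}\ge\max(1,M^{\beta/2})\ge c\exp(\beta h/2),$$
the added cost is at most $C(M+sK)$.

If $h=h_0$ or $\beta=0$, this proves the upper bound. Otherwise $h=s<\log(3+M)$ and $\beta>0$. Using $\kappa\le s$,
$$\kappa sK\le\min(M,M^{1-\beta})\log^2(3+M)\le CM,$$
so the bound holds in this case too.

In Corollary 1, we have $M\asymp m$, $h_0\asymp h_1$ and $\log(1/\epsilon)\asymp\log(N/s)$. The first assertions follow from Theorems 3 and 2(iv). For the last, $\kappa sK\le\kappa sm(s/m)^\beta\le m$. The preceding construction then costs at most $C\{s\log(N/s)+m\}$, since the logarithmic term in Theorem 1 carries no factor $\kappa$. $\square$
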